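\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\it Proof: }}{\hfill$\Box$\par\medbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}

\title{The Query Complexity of Scenario-Based\\ Robust Blackbox Optimization with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many function evaluations robust blackbox optimization requires when every scenario is linear in $d$ known features. Scenarios come from an unknown distribution, can be drawn sequentially, and can be queried repeatedly with Gaussian noise of variance $\rho^2$. The goal is a decision that is within $\epsilon$ of the max-min value on all but a fraction $\eta$ of fresh scenarios. At constant confidence, we show that the worst-case number of evaluations over sets of at most $K$ decisions is, up to universal constants,
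\[
\frac{d\,\min\{\log K,\ d\log(1/\eta)\}}{\eta}\Big(1+\frac{\rho^2}{\epsilon^2}\log\frac1\eta\Big),
\]
provided that $d$ and $1/\eta$ are large, $\eta\ge e^{-d}$, and $K$ exceeds a fixed power of $d/\eta$. A non-adaptive algorithm attains this rate, so sequential sampling gains only a constant in the worst case. The answer changes under convexity. Up to logarithms and the factor $1+\rho^2/\epsilon^2$, order $d^2/\eta$ evaluations are necessary on the Boolean cube and the sphere when $\eta\le1/d$ and $d$ dominates those logarithms. On convex feature sets, under a first-moment bound, order $d/\eta+d^2$ evaluations suffice.
\end{abstract}

\section{Introduction}
A blackbox objective can be evaluated but not inspected, and in the bandit setting each evaluation is also noisy. When the objective is computed by a simulator with uncertain parameters, the designer wants a decision that performs well for nearly all of their values. The scenario approach meets this demand by sampling the parameters. Drawing a scenario amounts to choosing a random seed, whereas each run of the simulator is expensive. The relevant cost is therefore the number of runs.

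Bopardikar and Srivastava \cite{BS} formulated this problem for Gaussian process (GP) scenarios. They draw a fixed batch, apply an upper confidence bound rule derived from \cite{SKKS}, and test the result against re-drawn scenarios. Their regret bound pays separately for learning every scenario in the batch. They name tighter bounds and sequential sampling of the scenarios as open directions. There is reason to hope for a large gain from the latter: most scenarios do not affect the solution, and one would like to dismiss them after a few evaluations.

The scenario literature mainly counts samples. Order $d/\eta$ scenarios give violation probability $\eta$ for convex programs in $d$ variables \cite{CG08}. Without convexity, order $(\log K)/\eta$ suffice for $K$ decisions \cite{LA}, and order $(d/\eta)\log(1/\eta)$ suffice in Vapnik--Chervonenkis (VC) dimension $d$ \cite{ATC}; see \cite{GZF} for recent non-convex certificates. By this measure, convexity saves only a logarithm. Sequential methods that alternate between validating and updating a candidate are available for convex problems \cite{CD,CDT}.

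The bandit literature counts evaluations, in different models. Robust GP optimization \cite{BSJC,CS,MCS} concerns one unknown function and a known set of perturbations. Optimization of risk measures \cite{CAFZ} uses a joint GP over decisions and parameters. Max-min identification \cite{GKK} has a fixed set of scenarios, and pure exploration with infinitely many arms \cite{AAKA} has no decision shared among the sampled arms. For a single linear function, order $d^2\rho^2/\epsilon^2$ evaluations can be necessary \cite{Sha}. To our knowledge, no earlier result determines whether the cost of learning one scenario and the number of scenarios must be multiplied or can be added.

This paper answers that question for scenarios that are linear in $d$ known features and have an arbitrary unknown distribution. There are three contributions. First, we find the minimax number of evaluations up to universal constants, in the parameter range stated in the abstract. The two costs multiply, including their logarithmic factors. The upper bound combines standard tools; the main result is the lower bound, which holds for all adaptive algorithms and also without noise. Second, for $\eta\le1/d$ and sufficiently large $d$, we show that the product is necessary up to logarithms on the Boolean cube and on the sphere. Third, we show that on convex feature sets, under a first-moment bound, the product can be replaced by a sum up to logarithms. Thus non-convexity can cost a factor of nearly $d$ in simulator runs, even with unlimited computation.

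Section~\ref{sec:back} collects background results, and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:main} presents the algorithms and the bounds, and Section~\ref{sec:ex} compares them on an example. Section~\ref{sec:conc} lists open questions. The proofs are in the appendix.

\section{Background Results and Notation}\label{sec:back}
The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Logarithms are natural unless marked otherwise. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\TV$ for total variation distance.

\subsection{Identification of a Linear Function \cite{KW,BSS}}
\begin{theorem}[Sparse optimal design]\label{thm:design}
Let $X\subset\R^d$ be compact and spanning. There is a finitely supported probability measure on $X$ whose second-moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le d$ on $X$, with equality on the support \cite{KW}. Moreover, there are at most $4d$ support points $x_j$ and weights $\nu_j>0$ with $\Sigma\preceq\sum_j\nu_jx_jx_j^\top\preceq9\Sigma$ \cite{BSS}.
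\end{theorem}
Multiplying by $\Sigma^{-1}$ and taking traces gives $\sum_j\nu_j\le9$. Suppose that $\ip{\theta}{\cdot}$ can be evaluated with $\mathcal N(0,\rho^2)$ noise. Evaluate it $1+\lfloor\nu_jd\rho^2/v\rfloor$ times at each $x_j$ and apply least squares, working in the span of $X$ if necessary. This gives the following.

\begin{corollary}[Identification with variance $v$]\label{cor:id}
For $v>0$, a fixed list of at most $4d+9d\rho^2/v$ evaluations yields $\hat\theta$ such that the errors $\ip{\hat\theta-\theta}{x}$, $x\in X$, are centered Gaussian, independent of $\theta$, and of variance at most $v$. By Cauchy--Schwarz in the design norm, $\E\sup_{x\in X}|\ip{\hat\theta-\theta}{x}|\le\sqrt{dv}$.
\end{corollary}

\subsection{Sampling Bounds \cite{TBD,AST,Tal}}
\begin{theorem}[Validation of a fixed decision \cite{TBD}]\label{thm:tbd}
Let $m$ be the minimum of $N$ independent samples from a law $P$ on $\R$. Then $P((-\infty,m))\le\eta$ with probability at least $1-(1-\eta)^N$.
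\end{theorem}

\begin{theorem}[Uniform deviations]\label{thm:vc}
Let $P_N$ be the empirical measure of $N\ge D$ independent samples from a law $P$ on $\R^{D-1}$, and let $S$ range over the open half-spaces.
\begin{enumerate}
\item The probability that $P(S)-P_N(S)>t\sqrt{P(S)}$ for some $S$ is at most $4(2eN/D)^De^{-Nt^2/4}$ \cite{AST}.
\item $\E\sup_S|P_N(S)-P(S)|\le C\sqrt{D/N}$ \cite{Tal}.
\end{enumerate}
\end{theorem}

\section{Problem set-up}\label{sec:prob}
We consider $\max_x\min_\delta F(x,\delta)$ under two assumptions.

\begin{assumption}[Linear features]
Each decision is identified with its feature vector in a known compact set $X\subset\R^d$, and $F(x,\delta)=\ip{\theta(\delta)}{x}$.
\end{assumption}
The features may be nonlinear in the physical design variables. The assumption covers kernels of rank $d$, and it covers arbitrary functions on $d$ decisions. Convexity will always refer to the feature set $X$.

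\begin{assumption}[Scenario access]
The scenarios $\theta_1,\theta_2,\dots$ are independent samples from an unknown law $P$ and are not observed directly. At time $t$, an algorithm selects $x_t\in X$ and an index $i_t$, new or old, and receives $y_t=\ip{\theta_{i_t}}{x_t}+n_t$. The $n_t$ are independent $\mathcal N(0,\rho^2)$ variables, with $\rho\ge0$ known.
\end{assumption}
After at most $T$ such queries, the algorithm returns $\hat x\in X$. It may be randomized, and it is \emph{non-adaptive} if all pairs $(x_t,i_t)$ are chosen before any response is seen. Relabeling scenarios in order of first use, we may assume that $i_t\le T$.

Define the violation probability and the optimal values
\[
V(x,\tau):=P(\ip{\theta}{x}<\tau),\qquad J_\kappa:=\sup\{\tau: V(x,\tau)\le\kappa\text{ for some }x\in X\}.
\]
The max-min value is $J_0$. Since $V$ is lower semicontinuous, each finite $J_\kappa$ is attained. Fix $\epsilon>0$ and $\eta,\zeta\in(0,1/4]$.

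\begin{definition}[Query complexity]
An algorithm is \emph{reliable} if, for every $P$, its output satisfies $V(\hat x,J_0-\epsilon)\le\eta$ with probability at least $1-\zeta$. The least budget $T$ of a reliable algorithm is denoted by $Q(X)$. We write $Q_H(X)$ when only laws with $\E\sup_{x\in X}|\ip{\theta}{x}|\le H$ are allowed.
\end{definition}
For $2\le K\le\infty$, put
\[
Q^*(d,K):=\sup_{X\subset\R^d,\ |X|\le K}Q(X),\qquad \Gamma:=\min\{\log K,\ d\log(1/\eta)\}.
\]

\section{Query Complexity of the Scenario Approach}\label{sec:main}
We first analyze a batch algorithm, then show that it is minimax optimal, and finally examine the role of convexity.

\subsection{A batch algorithm}
Algorithm~\ref{alg:batch} applies sampling and discarding \cite{LA,CG11} to estimated scenarios. Discarding absorbs the estimation errors, so no estimate has to be accurate on all of $X$ at once.

\begin{algorithm}[h]
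\caption{Identify and Discard}\label{alg:batch}
\begin{algorithmic}[1]
\STATE Draw $N=\lceil C(\Gamma+\log(1/\zeta))/\eta\rceil$ scenarios.
\STATE Identify each with variance $v=\epsilon^2/(2\log(8/\eta))$, obtaining $\hat\theta_1,\dots,\hat\theta_N$.
\STATE Let $m(x)$ be the $(\lfloor\eta N/4\rfloor+1)$-th smallest of the values $\ip{\hat\theta_i}{x}$.
\STATE Return a maximizer $\hat x$ of $m$ over $X$, and $\hat\tau=m(\hat x)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Non-adaptive upper bound]\label{thm:upper}
If $|X|\le K$, then Algorithm~\ref{alg:batch} makes at most
\[
C\,\frac{d\,(\Gamma+\log(1/\zeta))}{\eta}\Big(1+\frac{\rho^2}{\epsilon^2}\log\frac1\eta\Big)
\]
queries. With probability at least $1-\zeta$, we have $V(\hat x,\hat\tau)\le\eta$ and $\hat\tau\ge J_{\eta/16}-\epsilon$.
\end{theorem}
The benchmark $J_{\eta/16}\ge J_0$ remains finite for Gaussian scenarios, for which $J_0$ may be $-\infty$. The lower bounds below hold already for the easier benchmark $J_0$.

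\subsection{A matching lower bound}
\begin{theorem}[Lower bound for adaptive algorithms]\label{thm:lower}
There is a universal $C_0$ such that, if $d\ge C_0$, $\eta\le1/C_0$ and $K\ge(d/\eta)^{C_0}$, then some finite $X\subset\R^d$ with $|X|\le K$ satisfies
\[
Q(X)\ge c\,\frac{d\,\Gamma}{\eta}\Big(1+\frac{\rho^2}{\epsilon^2}\min\Big\{d,\log\frac1\eta\Big\}\Big).
\]
\end{theorem}
In the construction, the decisions form many clusters that share most of their features. Each cluster has a hidden table of signs, and it contains a robust decision if its table agrees with a codeword. Testing for agreement requires learning a constant fraction of the table. A scenario carries information about many tables, but a query reads only one of them, and only slowly when there is noise.

\begin{corollary}[Minimax rate]\label{cor:rate}
Assume the hypotheses of Theorem~\ref{thm:lower}, that $\zeta\ge e^{-\Gamma}$, and that either $\eta\ge e^{-d}$ or $\rho=0$. Then
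\[
Q^*(d,K)\asymp\frac{d\,\Gamma}{\eta}\Big(1+\frac{\rho^2}{\epsilon^2}\log\frac1\eta\Big),
\]
and a non-adaptive algorithm attains this rate.
\end{corollary}
For comparison, the scenario count in \cite{BS} is taken from Theorem~\ref{thm:tbd}, which concerns a decision fixed before the draw. Using instead the uniform count $(\log K)/\eta$, with information gain of order $d$ per scenario, their regret bound reaches $\epsilon$ after about $d\log^2K/(\eta\epsilon^2)$ queries at unit noise. Up to other logarithms, Corollary~\ref{cor:rate} shows that exactly one factor $\log K$ can be removed when $\log K\le d$.

Following \cite{BS}, one may ask that the level $J_0-\epsilon$ survive $\alpha$ independent re-draws with probability $1-\eta$. This is equivalent to a violation probability of at most $\eta_\alpha:=1-(1-\eta)^{1/\alpha}\asymp\eta/\alpha$. Inverting Corollary~\ref{cor:rate} gives the following.

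\begin{corollary}[Accuracy under re-draw]
Suppose that $\rho>0$, that the hypotheses of Corollary~\ref{cor:rate} hold with $\eta_\alpha$ in place of $\eta$ (also in $\Gamma$), and that $T\ge C\alpha d\,\Gamma/\eta$. The best accuracy that $T$ queries can guarantee against $\alpha$ re-draws, over all sets of at most $K$ decisions, is
\[
\epsilon\asymp\rho\sqrt{\frac{\alpha\,d\,\Gamma}{\eta\,T}\log\frac\alpha\eta}.
\]
\end{corollary}

\subsection{The role of convexity}
The set in Theorem~\ref{thm:lower} is built for the purpose. The next result shows that the product also arises on familiar sets. Its hard instance is a centered GP conditioned on an event of probability $1-25\eta$. This is a planted version of the negative perceptron studied in \cite{MZZ}.

\begin{theorem}[Boolean cube and sphere]\label{thm:sphere}
Let $X$ be a compact subset of the unit sphere that contains $\{\pm d^{-1/2}\}^d$, and let $L:=\log\big(\frac d\eta(1+\frac{\rho^2}{\epsilon^2})\big)$. If $\eta\le1/d$, $H\ge\epsilon d$ and $d\ge C_0L^3$ for a sufficiently large universal $C_0$, then
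\[
Q_H(X)\ge\frac{c}{L^5}\cdot\frac{d^2}{\eta}\Big(1+\frac{\rho^2}{\epsilon^2}\Big).
\]
\end{theorem}

On a convex set, most scenarios need to be examined at only one decision. Algorithm~\ref{alg:cut} adapts the probabilistic cutting-plane scheme of \cite{CD} to noisy function values, using centers of gravity.

\begin{algorithm}[h]
\caption{Screen and Cut}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $L_H=\log\big(\frac{d}{\eta\zeta}(2+\frac H\epsilon)\big)$, $S=\lceil C_1dL_H\rceil$ and $n=\lceil\eta^{-1}\log(4S/\zeta)\rceil$.
\STATE Set $v=\epsilon^2/\big(128\log(8(n+2)S/\zeta)\big)$ and $X_1=X$.
\FOR{$k=1,\dots,S$}
\STATE Let $x_k$ be the center of gravity of $X_k$. Draw $n$ fresh scenarios.
\STATE Average $1+\lfloor\rho^2/v\rfloor$ queries at $x_k$ for each. Let $m_k$ be the smallest average.
\STATE Identify a scenario attaining $m_k$ with variance $v$, using new queries, to get $\hat\theta_k$.
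\STATE Set $X_{k+1}=\{x\in X_k:\ip{\hat\theta_k}{x-x_k}\ge0\}$.
\ENDFOR
\STATE Return an $x_k$ with the largest $m_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convex feature sets]\label{thm:convex}
\begin{enumerate}
\item If $X$ is convex and $C_1$ is a sufficiently large universal constant, then Algorithm~\ref{alg:cut} gives
\[
Q_H(X)\le CL_H^3\Big(\frac d\eta+d^2\Big)\Big(1+\frac{\rho^2}{\epsilon^2}\Big).
\]
\item Let $X=[-1,1]^d$, $d\ge2$, $\eta\le1/16$ and $H\ge4\epsilon$. Then $Q_H(X)\ge c\,\frac d\eta(1+\frac{\rho^2}{\epsilon^2})$.
\item In the setting of 2), non-adaptive algorithms need at least $c\,\frac{d^2\rho^2}{\eta\epsilon^2}$ queries.
\end{enumerate}
\end{theorem}

\section{An Illustrative Example}\label{sec:ex}
Consider $d$ actuators whose effects add, with uncertain and possibly dependent coefficients. Take $\eta=d^{-2}$, $\zeta=1/4$, $\rho=\epsilon$ and $H=\epsilon d$, and let $d$ be large. Rescaling $X$ does not change $Q_H(X)$, so Theorems~\ref{thm:upper}, \ref{thm:sphere} and~\ref{thm:convex} give the following query complexities, up to powers of $\log d$.
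\begin{center}
\begin{tabular}{lcc}
\hline
Decisions & Non-adaptive & Adaptive\\ \hline
On/off, $X=\{\pm1\}^d$ & $d^4$ & $d^4$\\
Continuous, $X=[-1,1]^d$ & $d^4$ & $d^3$\\ \hline
\end{tabular}
\end{center}
In both rows, about $d^3$ scenarios suffice. With continuous actuators, a sequential method spends a polylogarithmic number of runs on a typical scenario. With on/off actuators, no method is substantially cheaper than learning all $d$ coefficients of every scenario.

\section{Conclusion and Future Directions}\label{sec:conc}
For linear features and an arbitrary scenario distribution, we determined the minimax cost of robust blackbox optimization in the range of Corollary~\ref{cor:rate}. Sequential sampling gains only a constant factor there, but it can gain nearly a factor $d$ on convex feature sets. For $\eta<e^{-d}$ and positive noise, our bounds differ by a factor of up to $\log(1/\eta)/d$. Other open questions are to characterize $Q(X)$ for each individual set $X$, and to treat kernels of infinite rank. We have not addressed computation: the last step of Algorithm~\ref{alg:batch} is in general a hard optimization problem.

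\appendix
\section*{Appendix: Mathematical Proofs}
\setcounter{section}{1}

\subsection{Proof of Theorem~\ref{thm:upper}}
The query count follows from Corollary~\ref{cor:id}. The $\hat\theta_i$ are independent and identically distributed. Let $\hat V(x,\tau):=\Prob(\ip{\hat\theta_1}{x}<\tau)$.

Let $x^*$ attain $J:=J_{\eta/16}$. The Gaussian tail bound gives $\hat V(x^*,J-\epsilon)\le\eta/16+\eta/16$. By Chernoff's bound, with probability at least $1-e^{-\eta N/24}$, at most $\eta N/4$ estimates at $x^*$ are below $J-\epsilon$. In that case $\hat\tau\ge m(x^*)\ge J-\epsilon$.

The errors are symmetric and independent of the scenario, so $V\le2\hat V$. It therefore suffices to show that $\hat V(x,m(x))\le\eta/2$ for all $x$. We bound the failure probability in two ways.

First, each half-space $\{\theta:\ip{\theta}{x}<m(x)\}$ has empirical measure at most $\eta/4$. Theorem~\ref{thm:vc}(1) with $t^2=\eta/8$ bounds the failure probability by $4(2eN/(d+1))^{d+1}e^{-\eta N/32}$ when $N\ge d+1$.

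Second, let $\tau_x:=\max\{\tau:\hat V(x,\tau)\le\eta/2\}$. Each estimate at $x$ is at most $\tau_x$ with probability at least $\eta/2$, so $\Prob(m(x)>\tau_x)\le e^{-\eta N/16}$. The failure probability is thus at most $Ke^{-\eta N/16}$.

For the chosen $N$, one of these two bounds is at most $\zeta/2$, and so is $e^{-\eta N/24}$. \hfill$\Box$

\subsection{Two lemmas on learning hidden signs}
Let $\sigma$ be uniform on $\{\pm1\}^\I$ for a finite set $\I$. There are finitely many \emph{items}. Item $i$ has a hidden label $w_i\in\I\cup\{\bot\}$ with known law $\pi_i$, where $\pi_i(v)\le1/2$ for $v\in\I$. The labels are independent of each other and of $\sigma$. Each of $T$ adaptive queries addresses one item $i$. The law of its response depends only on the query, on $w_i$ and, if $w_i\ne\bot$, on $\sigma_{w_i}$.

Let $\D$ be the transcript, including the algorithm's randomness, and let $q_i$ count the queries to item $i$. Define
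\[
\beta_v:=\E[\sigma_v\mid\D],\qquad p_i(v):=\Prob(w_i=v\mid\D,\sigma).
\]
Norms below are Euclidean norms over $v\in\I$. Given $\sigma$, the labels remain independent under the posterior. Hence each $p_i$ evolves as a martingale that moves only when item $i$ is queried.

By orthogonality, the increments after a stopping time contribute to $\E\|p_i-\pi_i\|^2$ at most the expectation of the final $\|p_i\|^2$ on the event that this time is reached. Since $\|p_i\|^2\le p_i(\I)$, applying this to the first query gives
\begin{equation}\label{eq:one}
\E\|p_i-\pi_i\|^2\le\pi_i(\I)\,\Prob(q_i\ge1).
\end{equation}
The first lemma is an Assouad-type bound, in the spirit of \cite{ACST}.

\begin{lemma}[Average advantage]\label{lem:signs}
We have
\[
\frac1{|\I|}\sum_{v\in\I}\E|\beta_v|\le12\Big(\frac1{|\I|}\sum_i\E\|p_i-\pi_i\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $\sigma$ and $v$. Let $\Prob_\sigma$ be the law of $\D$, and let $\Prob_\sigma^{-v}$ be its law when no label equals $v$. The latter does not depend on $\sigma_v$. Its density with respect to $\Prob_\sigma$ is $\prod_i(1-z_i)$, where $z_i:=(p_i(v)-\pi_i(v))/(1-\pi_i(v))$.

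No two of the martingales $z_i$ move at the same step, so $\E_\sigma(\sum_iz_i)^2=\E_\sigma\sum_iz_i^2=:W$. Moreover,
\[
\Big(1-\prod_i(1-z_i)\Big)_+\le\Big|\sum_iz_i\Big|+4\sum_iz_i^2 .
\]
This is trivial if $\sum_iz_i^2\ge1/4$, and otherwise follows from $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. Thus $\TV(\Prob_\sigma,\Prob_\sigma^{-v})\le\min\{1,\sqrt W+4W\}\le3\sqrt W$.

Let $\sigma'$ be $\sigma$ with entry $v$ flipped. Conditioning on the other signs and using the triangle inequality,
\[
\E|\beta_v|\le\E\,\TV(\Prob_\sigma,\Prob_{\sigma'})\le6\sqrt{\E W}\le12\Big(\sum_i\E(p_i(v)-\pi_i(v))^2\Big)^{1/2}.
\]
Average over $v$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}[Slow identification]\label{lem:slow}
Fix $\sigma$ and one item, and drop its index. Suppose that, after a known shift and scaling, its responses are Gaussian with variance $1$ and means in $[-R\lambda,R\lambda]$. Consider any second prior over response models of this form. Let $Z$ be the ratio of the likelihood of the item's responses under that prior to their likelihood under $\pi$. Suppose that $\|p\|^2\le\vartheta Z$ as long as the item has received at most $q_0\le\infty$ queries. Then
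\[
\E\|p-\pi\|^2\le\Big(C_R\,\vartheta\lambda^2+\frac1{q_0+1}\Big)\E q,
\]
where $C_R$ depends only on $R$.
\end{lemma}
\begin{proof}
Queries after the first $q_0$ contribute at most $\Prob(q>q_0)\le\E q/(q_0+1)$. We may therefore stop $p$ and $Z$ after $q_0$ queries. Note that $Z$ is a martingale starting at $1$. If $\lambda\ge1$, the remaining contribution is at most $\vartheta\E[Z;q\ge1]=\vartheta\Prob(q\ge1)$, as required.

Let $\lambda<1$. By joint convexity, the $\chi^2$-divergence between two mixtures of the given Gaussians is at most $e^{4R^2\lambda^2}-1\le A\lambda^2$, where $A:=e^{4R^2}$. Conditionally on the past, one query thus satisfies $\E\|\Delta p\|^2\le A\lambda^2\|p\|^2$ and $\E(\Delta Z)^2\le A\lambda^2Z^2$.

Let $\tau$ be the first time at which $Z\ge2$. The steps up to $\tau$ contribute at most $2A\vartheta\lambda^2\E q$. The later steps contribute at most
\[
\vartheta\,\E[Z_\tau;\tau<\infty]\le2\vartheta\,\E[(Z_\tau-1)^2;\tau<\infty]\le8A\vartheta\lambda^2\E q .
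\]
Adding the contributions proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\ell:=\log_2(1/\eta)$ and
\[
M:=2^{\lfloor\min\{\ell/2,\,d/32\}\rfloor},\quad r:=\lfloor\ell\rfloor-\log_2M-4,\quad n:=\Big\lfloor\min\Big\{\frac d{10},\frac{\log K}r\Big\}\Big\rfloor,\quad s:=nr .
\]
For large $C_0$ we have $M\ge4$, $r\ge\ell/3$, $n\ge100$ and $s\ge c\Gamma$, and $s/\log(d/\eta)$ exceeds any prescribed constant. Also,
\begin{equation}\label{eq:size}
1/(32\eta)\le M2^r\le1/(16\eta).
\end{equation}

\paragraph{Step 1: Words and tables.}
A \emph{word} $a$ consists of $n$ binary strings $a^1,\dots,a^n$ of length $2r$. For $b\le n$ and $l\le r$, its $(b,l)$-\emph{window} is $(a^b_l,\dots,a^b_{l+r})$. A \emph{cell} is a triple $(b,l,y)$ with $y\in\{0,1\}^{r-1}$, so there are $s2^{r-1}$ cells. Through each window, the word \emph{visits} the cell $\omega=(b,l,(a^b_{l+1},\dots,a^b_{l+r-1}))$ with sign $\chi_\omega(a):=(-1)^{a^b_l+a^b_{l+r}}$. We write $\omega\in a$. Every word visits $s$ distinct cells.

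A \emph{table} assigns a sign to every cell. It \emph{agrees} with $a$ if it assigns $\chi_\omega(a)$ to every $\omega\in a$. The following counting property is essential:
\begin{equation}\label{eq:count}
\text{each table agrees with $2^s$ words, and each cell is visited by a fraction $2^{1-r}$ of them.}
\end{equation}
Indeed, the table determines $a^b_{l+r}$ from the preceding $r$ bits, so the first $r$ bits of each string are free and determine the rest. The resulting map $(a^b_l,\dots,a^b_{l+r-1})\mapsto(a^b_{l+1},\dots,a^b_{l+r})$ is a bijection. Hence any $r$ consecutive bits of a uniformly chosen agreeing word are uniform.

Windows can be recognized using four features per string. They correspond to rectangles of varying aspect ratio, the structure behind the lower bounds for $\varepsilon$-nets in \cite{PT,KMP}. Define
\[
U_b(a):=\sum_{k=1}^ra^b_{r+1-k}5^{-k},\qquad W_b(a):=\sum_{k=1}^ra^b_{r+k}5^{-k}.
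\]
A value $z\in\{0,1\}^{r+1}$ of the $(b,l)$-window prescribes the first $r+1-l$ digits of $U_b$ and the first $l$ digits of $W_b$. Let $U^z,W^z$ be the corresponding partial sums, and set
\[
h_{b,l,z}(a):=2\cdot25^{r+1-l}(U_b(a)-U^z)^2+2\cdot25^{l}(W_b(a)-W^z)^2 .
\]
If $k$ prescribed digits all match, the difference is at most $5^{-k}/4$ in absolute value. Otherwise it is at least $\frac345^{-k}$. Hence $0\le h_{b,l,z}(a)\le1/4$ if the window equals $z$, and $h_{b,l,z}(a)\ge1$ if it does not.

\paragraph{Step 2: A code that is hard to test.}
As in property testing \cite{GGR}, we use a random set of words. For a vector $\beta$ of numbers in $[-1,1]$ indexed by the cells, let
\[
G_\beta(a):=\prod_{\omega\in a}(1+\chi_\omega(a)\beta_\omega),
\]
and let $\bar\beta$ be the average of $|\beta_\omega|$ over all cells. We claim that some multiset $A$ of $\lceil e^{s/20}\rceil$ words satisfies
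\begin{equation}\label{eq:code}
\frac1{|A|}\sum_{a\in A}G_\beta(a)\ge0.99-100\bar\beta\qquad\text{for all }\beta .
\end{equation}
Let $\E_a$ denote the average over all $2^{2s}$ words. Observe that $2^{-s}G_\beta(a)$ is the probability that $a$ agrees with a random table having independent signs with means $\beta_\omega$. By \eqref{eq:count}, $\E_aG_\beta=1$ and $\E_a[G_\beta;\omega\in a]=2^{1-r}$. Put $\Lambda:=e^{s/100}$. Since $\log G_\beta(a)\le\sum_{\omega\in a}|\beta_\omega|$,
\[
\E_a[G_\beta;G_\beta>\Lambda]\le\frac{100}s\,\E_a\Big[G_\beta\sum_{\omega\in a}|\beta_\omega|\Big]=100\bar\beta .
\]
Therefore $\E_a\min\{G_\beta,\Lambda\}\ge1-100\bar\beta$.

Represent a word by the indicator vector of its (cell, sign) pairs in $\R^{s2^r}$. Taking logarithms shows that each set $\{G_\beta>t\}$, $t>0$, is cut out by a half-space; a zero factor is represented by a sufficiently negative weight. We have $2^r\le e^{s/100}$. By Theorem~\ref{thm:vc}(2), some $A$ of the stated size reproduces the probabilities of all these sets within $C\sqrt s\,e^{-s/50}\le0.01/\Lambda$. Integrating over $t\in(0,\Lambda)$ proves \eqref{eq:code}.

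\paragraph{Step 3: Decisions and scenarios.}
Choose unit vectors $e_1,\dots,e_M\in\R^{d_0}$ and $\kappa\ge1$ with $\kappa(1-|\ip{e_v}{e_w}|)\ge1$ for $v\ne w$. We use two choices.
\begin{enumerate}
\item[(a)] $d_0=2$, $e_v=(\cos(\pi v/M),\sin(\pi v/M))$ and $\kappa=1/(1-\cos(\pi/M))$.
\item[(b)] $d_0=\lceil20\log M\rceil$ and $\kappa=2$. Normalized random sign vectors work with positive probability, because $M^2e^{-d_0/8}<1$.
\end{enumerate}
In both cases $d_0\le d/2$. Let $B:=\lfloor d/(2d_0)\rfloor$. A \emph{cluster} is a pair $u=(j,v)$ with $j\le B$ and $v\le M$, and a decision is a pair $(u,a)$ with $a\in A$. Its features are the constant $1$, the $4n$ numbers $U_b(a),U_b(a)^2,W_b(a),W_b(a)^2$, and $B$ blocks of length $d_0$, of which the $j$-th is $e_v$ and the others are zero. There are at most $d$ features, and $|X|\le2(d/\eta)K^{1/20}\le K$.

Give each cluster $u$ a table $(\sigma_{u,\omega})_\omega$. These tables define a scenario distribution as follows. Draw a \emph{type} $(b,l,z)$ uniformly among the $s2^{r+1}$ possibilities, and let $\omega$ and $\chi$ be the cell and sign of this window value. Independently, draw uniform indices $w_1,\dots,w_B\in\{1,\dots,M\}$. The value of the scenario at $((j,v),a)$ is
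\[
F=2\epsilon\big(g+h_{b,l,z}(a)\big),\qquad g:=\kappa(1-\ip{e_v}{\gamma_j}),\qquad \gamma_j:=-\chi\,\sigma_{(j,w_j),\omega}\,e_{w_j}.
\]
This is linear in the features. We have $g=0$ if $w_j=v$ and $\sigma_{(j,v),\omega}\ne\chi$, and $g\ge1$ otherwise. Two consequences follow.
\begin{itemize}
\item If the table of $u$ agrees with $a$, then $F\ge2\epsilon$ at $(u,a)$ in every scenario.
\item If it disagrees with $a$ in at least $s/4$ cells, then $F\le\epsilon/2$ at $(u,a)$ with probability at least $1/(8M2^r)\ge2\eta$.
\end{itemize}

\paragraph{Step 4: A reliable algorithm learns many signs.}
Reveal the types of all $T$ scenarios at the start. Under $\Prob_0$, all tables are independent and uniform. Under $\Prob_u$, the table of $u$ is instead conditioned to agree with a uniformly chosen word of $A$, so that $J_0\ge2\epsilon$.

By Hoeffding's inequality, every other table disagrees with every word of $A$ in at least $s/4$ cells, except with probability $BM|A|e^{-s/8}\le0.01$. A reliable algorithm must therefore return a decision in cluster $u$ with $\Prob_u$-probability at least $0.74$.

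Let $\beta_{u,\omega}:=\E_0[\sigma_{u,\omega}\mid\D]$. Each scenario involves only one cell, so the likelihood factorizes over cells. Given $\D$, the signs in the table of $u$ are consequently independent under $\Prob_0$. The density of $\D$ under $\Prob_u$ with respect to $\Prob_0$ is thus $|A|^{-1}\sum_{a\in A}G_{\beta_u}(a)$. By \eqref{eq:code}, the two laws of $\D$ are within total variation $0.01+100\,\E_0\bar\beta_u$.

Let $\I$ be the set of pairs $(u,\omega)$. Averaging over $u$ gives
\[
0.74\le\frac1{BM}+0.01+\frac{100}{|\I|}\sum_{(u,\omega)\in\I}\E_0|\beta_{u,\omega}| .
\]
Conditionally on the types, $\Prob_0$ is an experiment of the kind in Lemma~\ref{lem:signs}. An item is a pair consisting of a scenario and a block $j$, and its label is $((j,w_j),\omega)$. Since $h_{b,l,z}$ is known, each query addresses one item. By that lemma, Jensen's inequality and \eqref{eq:size},
\begin{equation}\label{eq:need}
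\sum_i\E_0\|p_i-\pi_i\|^2\ge c\,|\I|=c\,BMs2^{r-1}\ge c'\frac{d\,\Gamma}{d_0\,\eta}
\end{equation}
for a universal $c'>0$. With choice (a), inequality \eqref{eq:one} bounds the left side by $T$. Hence $T\ge c\,d\,\Gamma/\eta$ for every $\rho\ge0$.

\paragraph{Step 5: The cost of noise.}
Let $\rho>0$, use choice (b), and put $\lambda:=4\epsilon/\rho$. After a known shift and scaling, an item with hidden unit vector $\gamma$ answers a query $e_v$ with $\lambda\ip{e_v}{\gamma}$ plus standard normal noise. Let $f(\gamma)$ be the likelihood of its first $q$ responses, defined for all $\gamma\in\R^{d_0}$.

We compare $f$ with a smooth mixture, as in regret bounds for Bayesian prediction \cite{KN}. Let $R:=400$, let $\bar f$ be the average of $f$ over the centered ball of radius $R$, and let $\xi$ be uniform in the centered ball of radius $R-1$. The function $\log f$ is quadratic, and $\E\xi\xi^\top\preceq(R^2/d_0)I$. For every unit $\gamma$ and every transcript, Jensen's inequality gives
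\[
\bar f\ge(1-1/R)^{d_0}\,\E f(\gamma+\xi)\ge f(\gamma)\exp\Big(-\frac{2d_0}R-\frac{R^2\lambda^2q}{2d_0}\Big).
\]
For $q\le q_0:=\lfloor d_0\log M/(4R^2\lambda^2)\rfloor$, the right side is at least $M^{-1/4}f(\gamma)$.

Let $Z$ be $\bar f$ divided by the average of $f$ over the item's $M$ possible vectors, given $\sigma$. Bayes' rule yields $\|p\|^2\le\max_vp(v)\le M^{-3/4}Z$ for $q\le q_0$. Lemma~\ref{lem:slow} now gives
\[
\sum_i\E_0\|p_i-\pi_i\|^2\le\frac{C\lambda^2T}{\log^2M}.
\]
Together with \eqref{eq:need}, this shows that $T\ge c\,(d\,\Gamma/\eta)(\rho^2/\epsilon^2)\log M$. Finally, $\log M\ge c\min\{d,\log(1/\eta)\}$. Taking whichever of the two sets $X$ gives the larger bound completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sphere}}
We may assume that $T\le e^{2L}$, since otherwise the claim holds. Define $u$ by $\bar\Phi(u)=p:=25\eta$, so that $2\le u\le\sqrt{2L}$. Write $\theta_i=\epsilon u\,g_i$. Under $\Prob_0$, the $g_i$ are standard normal vectors. Under $\Prob_x$, for $x\in\{\pm d^{-1/2}\}^d$, each is conditioned on $\ip{g_i}{x}\ge-u$. In the latter case $\E\|\theta_i\|\le\epsilon d$ and $J_0-\epsilon\ge-\epsilon u(u+1/u)$.

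Consider $y\in X$ with $\ip xy\le1/2$. For a standard normal $g$ with $\ip gy\in[-u-2/u,-u-1/u)$, the conditional probability of $\ip gx\ge-u$ is at least $1/2$. Under $\Prob_x$, therefore,
\[
V(y,J_0-\epsilon)\ge\frac{\varphi(u+2/u)}{2u}\ge\frac{e^{-5/2}}2\,p>\eta .
\]
A reliable algorithm thus has $\ip{\hat x}{x}>1/2$ with $\Prob_x$-probability at least $3/4$.

\paragraph{Step 1: A stopped transcript.}
Under $\Prob_0$, the posterior of $g_i$ is $\mathcal N(m_i,I-R_i)$, where $0\preceq R_i\preceq I$ depends only on the query locations. By the Gaussian update formula, a query adds to $R_i$ a positive semidefinite matrix of trace at most $\lambda^2:=\min\{1,\epsilon^2u^2/\rho^2\}$, with $\lambda=1$ if $\rho=0$.

Put $r_0:=1/(16L^2)$ and $q_0:=\lfloor r_0d/(2\lambda^2)\rfloor\ge1$. Call the first $q_0$ queries to each scenario \emph{early}. For a given $x$, stop the run just before any early query that would make $x^\top R_ix>r_0$. Let $E_x$ be the event that the run is stopped or ends with $\ip{\hat x}{x}>1/2$. Then $\Prob_x(E_x)\ge3/4$.

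Under $\Prob_0$, the unstopped run does not depend on $x$. Its early queries produce at most $T$ matrices $R$, each with $0\preceq R\preceq I$ and trace at most $r_0d/2$. For a uniform sign vector $\xi$, the Hanson--Wright inequality \cite{RV} states that
\[
\Prob(\xi^\top R\xi-\operatorname{tr}R>t)\le2\exp\big(-c\min\{t^2/\|R\|_F^2,\ t/\|R\|\}\big).
\]
So $x^\top Rx>r_0$ for a fraction at most $2e^{-cr_0d}$ of the cube. Also, $\ip{\hat x}{x}>1/2$ for a fraction at most $e^{-d/8}$. We can therefore fix $x$ with $\Prob_0(E_x)\le3Te^{-cr_0d}$.

Let $\mathcal K$ be the relative entropy of the stopped transcript under $\Prob_x$ with respect to $\Prob_0$. Data processing and $d\ge C_0L^3$ give
\begin{equation}\label{eq:kl}
\mathcal K\ge\tfrac34\log(1/\Prob_0(E_x))-\log2\ge c\,r_0d .
\end{equation}

\paragraph{Step 2: An upper bound on $\mathcal K$.}
Let $p_i$ be the $\Prob_0$-posterior probability that $\ip{g_i}{x}<-u$. The likelihood ratio of the stopped transcript is $\prod_i(1-p_i)/(1-p)$. Let $\Prob^{(i)}$ be the law under which all scenarios except the $i$-th are conditioned. The density of the transcript under $\Prob_x$ with respect to $\Prob^{(i)}$ is the $i$-th factor. Bounding relative entropy by $\chi^2$-divergence,
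\[
\mathcal K\le4\sum_{i\le T}\E^{(i)}(p_i-p)^2 .
\]
Under $\Prob^{(i)}$, both $p_i$ and $b_i:=\ip{m_i}{x}$ are martingales. The increments of $b_i$ are conditionally Gaussian, with variances equal to the increments of $r_i:=x^\top R_ix$. During the early queries, $r_i\le r_0$ and $p_i=\bar\Phi((u+b_i)/\sqrt{1-r_i})$. We split the increments of $p_i$ into three groups.
\begin{enumerate}
\item The probability that $|b_i|$ exceeds $1/u$ during the early queries is at most $2e^{-1/(2u^2r_0)}\le1/T$. All increments after such a time contribute at most $1/T$.
\item Consider an early query made before this has happened. It changes $(b_i,r_i)$ to $(b_i+\sqrt\Delta\,z,\ r_i+\Delta)$, where $z$ is standard normal and $\Delta\le\min\{\lambda^2,r_0\}$. By the Gaussian Poincar\'e inequality and $\varphi(u+t)\le\varphi(u)e^{-ut}$, the conditional variance of the increment of $p_i$ is at most
\[
2\Delta\,\E\varphi(u+b_i+\sqrt\Delta\,z)^2\le2\Delta\,\varphi(u)^2e^{2+2u^2\Delta}\le C\lambda^2u^2p^2 .
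\]
\item Suppose that query $q_0+1$ is made and $|b_i|$ has stayed at most $1/u$. The remaining increments have total conditional variance at most the current value of $p_i$, which is at most $\bar\Phi(u-1/u)\le Cp$.
\end{enumerate}
The queries in group 2, and query $q_0+1$ in group 3, are selected at times when $p_i\le Cp\le1/2$. Their probabilities under $\Prob^{(i)}$ are therefore at most twice those under $\Prob_x$. There are at most $T$ queries in all, and at most $T/q_0$ scenarios receive more than $q_0$. Summing over $i$ and using $p\le25/d$,
\[
\mathcal K\le4+C\lambda^2u^2p^2T+CpT/q_0\le4+CpT/q_0 .
\]
With \eqref{eq:kl}, this gives $T\ge c\,r_0dq_0/p\ge c\,d^2/(\eta L^4\lambda^2)$. The claim follows from $\lambda^{-2}\ge(1+\rho^2/\epsilon^2)/(4L)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:convex}}
\paragraph{Part 1.}
The algorithm makes at most $S\big(n(1+\rho^2/v)+4d+9d\rho^2/v\big)$ queries, which is within the stated bound. We may assume that $J_0$ is finite and attained at $x^*$. Each of the following fails with probability at most $\zeta/4$.
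\begin{enumerate}
\item All averages, and all values of $\ip{\hat\theta_k}{\cdot}$ at $x_k$ and $x^*$, are within $\epsilon/8$ of the true values. This follows from the Gaussian tail bound.
\item For every $k$, the smallest true value at $x_k$ among the $n$ fresh scenarios has violation probability at most $\eta$. This follows from Theorem~\ref{thm:tbd}.
\item For every $k$, $\sup_{x\in X}|\ip{\hat\theta_k}{x}|\le H':=4S(nH+\epsilon\sqrt d)/\zeta$. This follows from Markov's inequality and Corollary~\ref{cor:id}.
\end{enumerate}
Assume all three, and suppose that $m_k<J_0-\epsilon/2$ for every $k$. Every sampled scenario is almost surely at least $J_0$ at $x^*$, so $\ip{\hat\theta_k}{x^*-x_k}>\epsilon/8$. Hence every cut is proper and retains $x^*+t(X-x^*)$, where $t:=\epsilon/(16H')$.

A half-space bounded by a hyperplane through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gru}. Comparing volumes in the affine hull of $X$ gives $t^d\le(1-1/e)^S$. This is false for large $C_1$, because $\log(1/t)\le C(L_H+\log C_1)$.

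The returned index therefore has $m_k\ge J_0-\epsilon/2$. The first two properties give $V(x_k,J_0-\epsilon)\le V(x_k,m_k-\epsilon/8)\le\eta$.

\paragraph{Part 2.}
Let $\I=\{1,\dots,d-1\}$, and let $\sigma$ be uniform on $\{\pm1\}^\I$. With probability $1-8\eta$, a scenario has label $\bot$ and equals $2\epsilon x_d$. Otherwise it has a uniform label $b\in\I$ and equals $2\epsilon\sigma_bx_b$. Then $J_0=2\epsilon$, and a successful output has the correct sign in at least $7/8$ of the coordinates in $\I$. Thus the average of $\E|\beta_b|$ is at least $\frac34\cdot\frac34-\frac14=\frac5{16}$.

Lemma~\ref{lem:signs} gives $\sum_i\E\|p_i-\pi_i\|^2\ge cd$. By \eqref{eq:one}, this sum is at most $8\eta T$. For $\rho>0$, apply Lemma~\ref{lem:slow} with $R=1$, $\lambda=2\epsilon/\rho$, $q_0=\infty$, and a uniform label in $\I$ as the second prior. Since $\|p_i\|^2\le p_i(\I)=8\eta Z$, the sum is also at most $C\eta T\epsilon^2/\rho^2$. These two bounds prove the claim.

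\paragraph{Part 3.}
Let $\rho>0$. A scenario now equals $\frac{4\epsilon}{d-1}\sum_{b\in\I}\sigma_bx_b$ with probability $2\eta$, and $4\epsilon x_d$ otherwise. Then $J_0=4\epsilon$, and success requires $\sum_b\sigma_b\hat x_b\ge\frac34(d-1)$. As before, some $b$ has $\E|\beta_b|\ge5/16$.

Reveal the kind of each scenario after the queries have been fixed. In expectation, at most $2\eta T$ queries address scenarios of the first kind, and flipping $\sigma_b$ changes their means by at most $8\epsilon/(d-1)$. The relative entropy between the two transcript laws is at most $64\eta T\epsilon^2/((d-1)^2\rho^2)$. Pinsker's inequality completes the proof. \hfill$\Box$

{\small
\begin{thebibliography}{99}
\bibitem{BS} S.~D. Bopardikar and V. Srivastava. Scenario approach for robust blackbox optimization in the bandit setting. arXiv:1804.10932, 2018.
\bibitem{SKKS} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
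\bibitem{CG08} M.~C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 2008.
\bibitem{LA} J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. \emph{SIAM J. Optim.}, 2008.
\bibitem{ATC} T. Alamo, R. Tempo and E.~F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. \emph{IEEE Trans. Automat. Control}, 2009.
\bibitem{GZF} A.~J. Gallo, M. Zoggia, A. Falsone, M. Prandini and S. Garatti. Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints. arXiv:2602.21090, 2026.
\bibitem{CD} G.~C. Calafiore and F. Dabbene. A probabilistic analytic center cutting plane method for feasibility of uncertain LMIs. \emph{Automatica}, 2007.
\bibitem{CDT} M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan and Q.-G. Wang. Sequential randomized algorithms for convex optimization in the presence of uncertainty. \emph{IEEE Trans. Automat. Control}, 2016.
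\bibitem{BSJC} I. Bogunovic, J. Scarlett, S. Jegelka and V. Cevher. Adversarially robust optimization with Gaussian processes. \emph{NeurIPS}, 2018.
\bibitem{CS} X. Cai and J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. \emph{ICML}, 2021.
\bibitem{MCS} C. Ma, K. Chen and J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627, 2026.
\bibitem{CAFZ} S. Cakmak, R. Astudillo, P. Frazier and E. Zhou. Bayesian optimization of risk measures. \emph{NeurIPS}, 2020.
\bibitem{GKK} A. Garivier, E. Kaufmann and W.~M. Koolen. Maximin action identification: a new bandit framework for games. \emph{COLT}, 2016.
\bibitem{AAKA} M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. \emph{ALT}, 2018.
\bibitem{Sha} O. Shamir. On the complexity of bandit linear optimization. \emph{COLT}, 2015.
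\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{BSS} J. Batson, D.~A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{TBD} R. Tempo, E.~W. Bai and F. Dabbene. Probabilistic robustness analysis: explicit bounds for the minimum number of samples. \emph{Systems Control Lett.}, 1997.
\bibitem{AST} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Appl. Math.}, 1993.
\bibitem{Tal} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 1994.
\bibitem{CG11} M.~C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. \emph{J. Optim. Theory Appl.}, 2011.
\bibitem{MZZ} A. Montanari, Y. Zhong and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824, 2021.
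\bibitem{ACST} J. Acharya, C.~L. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. \emph{NeurIPS}, 2023.
\bibitem{PT} J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.}, 2013.
\bibitem{KMP} A. Kupavskii, N.~H. Mustafa and J. Pach. New lower bounds for $\varepsilon$-nets. \emph{SoCG}, 2016.
\bibitem{GGR} O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem{KN} S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. \emph{NIPS}, 2004.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 1960.
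\end{thebibliography}}
\end{document}
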